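\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}[2]{\mathcal{K}^{(#2)}_{#1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Semidefinite Inner Approximations of the Copositive Cone Miss Almost All Horn Scalings on the Logarithmic Scale}
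\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Zhong used shifted diagonal scalings $DHD$ of the Horn matrix to separate the first levels of Parrilo's hierarchy. We show that a typical Horn scaling separates the copositive cone $\COP_5$ from any given semidefinite inner approximation. Let a cone inside $\COP_5$ have a semidefinite lift of size $m$, and let the diagonal entries of $D$ be independent and log-uniform in $[1,\kappa]$. Then the cone contains $DHD$ with probability $O(m/(\log\kappa)^{1/5})$, even if relative errors $\kappa^{-6}$ in the entries are allowed. Nothing is assumed about the structure or the coefficients of the lift. Containing all scalings of condition number at most $\kappa$ therefore requires size $\Omega((\log\kappa)^{1/5})$, and we show that size $O((\log\kappa)^2)$ suffices. This makes the theorem of Bodirsky, Kummer and Thom, that $\COP_5$ is not a spectrahedral shadow, quantitative. For Parrilo's own hierarchy we extend the level-one inequalities of Laurent and Vargas to necessary conditions at every level. They are not sufficient in general. They determine the entry level of every Horn scaling up to a factor logarithmic in its condition number, and they determine it exactly for $D=\diag(t,1,1,1,1)$, where it is $\lceil(2t)^{-1/2}\rceil$.
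\end{abstract}

\noindent\textbf{Keywords:} copositive cone, Horn matrix, spectrahedral shadow, extension complexity, Parrilo hierarchy

\smallskip
\noindent\textbf{MSC Classification:} 90C22, 90C23, 14P10, 15B48

\section{Introduction}\label{sec:intro}

The copositive cone $\COP_n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\R^n_+$. Stable set problems and mixed-binary quadratic programs can be written as linear problems over this cone or its dual \cite{dKP,Burer}. In computations $\COP_n$ is replaced by a smaller cone that a semidefinite program can describe, most often by one of Parrilo's cones \cite{Parrilo},
\[
 \Kc{n}{r}=\Bigl\{A\in\Sym^n:\ \bigl(\textstyle\sum_i x_i^2\bigr)^r\sum_{i,j}A_{ij}x_i^2x_j^2\ \text{is a sum of squares}\Bigr\}.
\]
Level zero is exact for $n\le4$ \cite{Diananda}. At $n=5$ one meets the Horn matrix $H$ and its scalings $DHD$ by positive diagonal matrices $D=\diag(d)$. Each scaling enters the hierarchy at some finite level $\iota(D)$ \cite{SV}, and no level contains them all \cite{DDGH}.

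Shen and Zhong \cite{SZ} recently turned this orbit into a source of separators. Exact certificates for matrices of the form $DHD+\eps J$ and $DHD+\eps dd^\top$ allowed them to prove that levels one to four are distinct. Their computations show $\iota(D)$ growing as $D$ degenerates, and they ask which values it takes.

Behind this lies a question about semidefinite programming as a whole. Scaling does not affect copositivity. The growth of $\iota$ could therefore be a defect of Parrilo's multiplier, which a better relaxation would avoid on most of the orbit. How much of the Horn orbit can an arbitrary semidefinite program of a given size certify?

We show that, on the logarithmic scale, it is a vanishing part. Below, the \emph{size} of a cone is the order of the matrix variable in a semidefinite lift (Definition~\ref{def:size}).

\smallskip
The results are as follows.
\begin{enumerate}
\item \textbf{Almost every scaling is a separator} (Theorem~\ref{thm:main}): if $\K\subseteq\COP_5$ has size at most $m$ and the $\log d_i$ are independent and uniform on $[0,\log\kappa]$, then $DHD\in\K$ with probability $O(m/(\log\kappa)^{1/5})$. The bound also covers both shifted families above, for $0\le\eps\le\kappa^{-6}$.
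\item \textbf{The orbit costs a power of $\log\kappa$} (Theorem~\ref{thm:size}): the least size of a cone inside $\COP_5$ that contains all scalings of condition number at most $\kappa$ is $\Omega((\log\kappa)^{1/5})$ and $O((\log\kappa)^2)$.
\item \textbf{Level-$r$ inequalities for Parrilo's cones} (Theorem~\ref{thm:entry}): with $w_i=1/d_i$, membership $DHD\in\Kc5r$ forces $w_i\le r^2(w_{i-1}+w_{i+1})$ for all $i$. These inequalities determine $\iota(D)$ up to a factor logarithmic in the condition number.
\item \textbf{An exact entry level} (Theorem~\ref{thm:exact}): for $D=\diag(t,1,1,1,1)$ and $r\ge1$, we have $DHD\in\Kc5r$ if and only if $2r^2t\ge1$.
\end{enumerate}

\smallskip
\emph{Context and related work.}
\emph{Spectrahedral shadows.} The closest earlier result is the theorem of Bodirsky, Kummer and Thom \cite{BKT} that $\COP_n$ has no semidefinite lift for $n\ge5$. They apply a completely positive map on a real closed field to a scaling of $H$ by infinitesimals. Their argument shows that no cone of finite size inside $\COP_5$ contains the whole orbit, but it gives no bound relating size and condition number. Our proof stays over $\R$ and does not use their theorem. The underlying sign obstruction is a relative of the argument of Hall and Newman \cite{HN}, recalled in \cite[Example~3.4]{BKT}.
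\emph{Lower bounds on size.} We pass from lifts to factorizations as in \cite{GPT}. The idea of differentiating a factorization at a generic point is due to Scheiderer \cite{Scheiderer} and Fawzi \cite{Fawzi}. We make it effective with a complexity estimate of the kind used by Fawzi and Safey El Din \cite{FS} for exact lifts. The bounds of \cite{LRS,KL,GHR} concern growing dimension, whereas our matrices have order five.
\emph{Parrilo's hierarchy.} Laurent and Vargas \cite{LV} characterized the Horn scalings at level one, and Theorem~\ref{thm:entry} extends the necessity of their inequalities to all levels. Its upper bound is an effective version of the result of Schweighofer and Vargas \cite{SV} on this orbit. Recent work settles the de Klerk--Pasechnik conjecture \cite{BV} and announces optimal convergence rates for the moment--SOS hierarchy \cite{Blom}. Those results concern particular hierarchies.

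\smallskip
\emph{Roadmap.} Section~\ref{sec:prelim} contains the definitions and three lemmas on arbitrary lifts. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:size} derives the bounds on size. Sections~\ref{sec:entry} and~\ref{sec:exact} treat Parrilo's cones and do not use the three lemmas. Section~\ref{sec:quantum} translates the lower bound into a statement on entanglement tests.

\subsection*{Notation}
We write $\Sym^m$ and $\Sym^m_+$ for the symmetric and the positive semidefinite matrices of order $m$, and $J$ for the all-ones matrix. The norms $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_\infty$ are the Frobenius (or Euclidean) norm, the operator norm and the largest absolute entry. Logarithms without a base are natural. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\section{Preliminaries}\label{sec:prelim}

We first specify the class of approximations and record two identities for the Horn form. We then prove three lemmas that make no reference to the Horn matrix.

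\subsection{Semidefinite cones and their size}

\begin{definition}[Size]\label{def:size}
A cone $\K\subseteq\Sym^n$ has \emph{size at most $m$} if $\K=\pi(\Sym^m_+\cap\Lc)$ for some linear subspace $\Lc\subseteq\Sym^m$ and some linear map $\pi:\Sym^m\to\Sym^n$.
\end{definition}

Several semidefinite blocks and scalar inequalities can be placed on the diagonal of one matrix. Thus size is subadditive under sums of cones, and linear maps do not increase it. Gram matrices show that $\Kc5r$ has size at most $\binom{r+6}{4}$.

If $\K\ne\{0\}$, we may restrict all matrices to the range of an element of maximal rank in $\Sym^m_+\cap\Lc$. We therefore always assume that $\Lc$ contains a positive definite matrix. Conic duality then gives
\begin{equation}\label{eq:dual}
 (\Sym^m_+\cap\Lc)^*=\Sym^m_+ +\Lc^\perp .
\end{equation}

\subsection{The Horn form and its orbit}

\begin{convention}[Horn form]
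Indices are taken modulo $5$. We set $H_{ij}=1$ if $j\in\{i-1,i,i+1\}$ and $H_{ij}=-1$ otherwise, and we write $h(u)=u^\top Hu$ and $L_i=(Hu)_i$. The condition number of $D=\diag(d)$ is $\max_id_i/\min_id_i$.
\end{convention}

Comparing coefficients gives
\begin{equation}\label{eq:horn}
 h=L_1^2+4(u_2u_3+u_4u_5-u_2u_5),\qquad L_1=u_1+u_2-u_3-u_4+u_5 .
\end{equation}
Put $\ell_w=\sum_iw_iu_i$. Multiplying \eqref{eq:horn} by $u_1$ and summing the cyclic shifts with weights $w_i$ yields the known level-one certificate \cite{Parrilo,LV},
\begin{equation}\label{eq:levelone}
 \ell_w\,h=\sum_iw_iu_iL_i^2+4\sum_i(w_{i-1}+w_{i+1}-w_i)\,u_{i-1}u_iu_{i+1}.
\end{equation}
Sums of squares are always understood in the variables $x$, with $u_i=x_i^2$. Rescaling these variables shows that
\begin{equation}\label{eq:rescale}
 DHD\in\Kc5r\iff \ell_w^{\,r}\,h\ \text{is a sum of squares},\qquad w_i=1/d_i .
\end{equation}
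The least such $r$ is the entry level $\iota(D)$. It is at least one, since $h$ is not a sum of squares \cite{HN,Parrilo}.

\subsection{Three lemmas on lifts}

Fix a cone $\K=\pi(\Sym^m_+\cap\Lc)\subseteq\COP_5$ and a number $\theta>0$. The first lemma writes every quadratic form in $\K$, up to an error proportional to $\theta$, as a squared norm.

\begin{lemma}[Factorization]\label{lem:factor}
There is a real analytic map $B:\R^5_{>0}\to\Sym^m_+$ such that
\[
 \|P^{1/2}B(y)\|^2=y^\top\pi(P)\,y+\theta\tr P\qquad\text{for all }P\in\Sym^m_+\cap\Lc .
\]
For $y>0$, the matrix $B(y)$ is the only $B$ for which there are $m\times m$ matrices $W,Y$ with
\begin{equation}\label{eq:graph}
 B=Y^\top Y,\qquad B^2W=I,\qquad W\in\Lc,\qquad B^2-\pi^*(yy^\top)-\theta I\in\Lc^\perp .
\end{equation}
\end{lemma}

\begin{proof}
Since $\K\subseteq\COP_5$, equation \eqref{eq:dual} shows that $\pi^*(yy^\top)+\Lc^\perp$ meets $\Sym^m_+$. Hence the affine space $\pi^*(yy^\top)+\theta I+\Lc^\perp$ contains a positive definite matrix. Its intersection with $\Sym^m_+$ is compact, because the inner product with a positive definite element of $\Lc$ is constant on it.

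Let $Q(y)$ maximize $\log\det$ on this intersection. It is the unique positive definite point of the affine space whose inverse lies in $\Lc$. The Hessian of $\log\det$ is negative definite, so $Q(y)$ is analytic by the implicit function theorem. Take $B(y)=Q(y)^{1/2}$.
\end{proof}

The derivatives of $B$ can be arbitrarily large, since the coefficients of the lift are unrestricted. They cannot be large at many points. Let $y[\delta]$ denote $y$ with its third coordinate multiplied by $1+\delta$. Given $\Lambda\ge2$, call $y$ \emph{$\Lambda$-regular} if, for every $m\times m$ matrix $A$,
\begin{equation}\label{eq:regular}
 \Bigl\|\frac{d^j}{d\delta^j}AB(y[\delta])\Bigr\|\le\Lambda\max_{|\delta'|\le1/2}\|AB(y[\delta'])\|
 \qquad(j=1,2,\ \ |\delta|\le1/\Lambda).
\end{equation}
We use Milnor's bound \cite{Milnor}: a subset of $\R^k$ defined by polynomial equations of degree at most $3$ has at most $3\cdot5^{k-1}$ connected components.

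\begin{lemma}[Regular points]\label{lem:regular}
There is an absolute constant $C_0$ with the following property. Fix $y_1,y_2,y_4,y_5>0$, and let $\log y_3$ be uniform on an interval of length at least $\log2$. Then $y$ fails to be $\Lambda$-regular with probability at most $e^{C_0m^2}\Lambda^{-1/2}$.
\end{lemma}

\begin{proof}
Cover the interval by intervals of length $\log(5/4)$. It then suffices to show, for each $y>0$, that the set of $\beta\in[0,\frac14]$ with $y[\beta]$ not regular has measure at most $e^{O(m^2)}\Lambda^{-1/2}$. We may assume that $\lambda:=\Lambda/(2m^2)\ge1$.

Among the matrices $B(y[\beta])$, $0\le\beta\le\frac14$, choose a basis $B(y[\beta_1]),\dots,B(y[\beta_k])$ of their span with maximal volume. Then $k\le m^2$, and Cramer's rule gives
\begin{equation}\label{eq:basis}
 B(y[\beta])=\sum_{i=1}^k\varphi_i(\beta)\,B(y[\beta_i]),\qquad|\varphi_i(\beta)|\le1\qquad(0\le\beta\le\tfrac14).
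\end{equation}
Each $\varphi_i(\beta)$ is a linear functional of $B(y[\beta])$.

Fix $\varphi=\varphi_i$, an order $j\in\{1,2\}$ and a value $a\in\{\lambda,-\lambda\}$. Suppose that $\varphi^{(j)}-a$ changes sign $\nu$ times on $[0,\frac14]$. Let $\Delta_s$ be the forward difference of step $s$. For small $s>0$, the function $s^{-j}\Delta_s^j\varphi-a$ changes sign at least $\nu$ times, so its zero set in $[0,\frac14]$ has at least $\nu$ components. This zero set is a projection of a set defined by equations of degree at most $3$ in at most $9m^2+3$ variables. Indeed, it suffices to use $\beta$, three copies of \eqref{eq:graph}, and two slack variables for $0\le\beta\le\frac14$. Hence $\nu\le e^{O(m^2)}$.

Consequently $[0,\frac14]$ splits into $e^{O(m^2)}$ intervals, on each of which $|\varphi^{(j)}|\le\lambda$, or $\varphi^{(j)}\ge\lambda$, or $\varphi^{(j)}\le-\lambda$. Call those of the last two kinds steep. A steep interval of length $b$ satisfies $\lambda(b/j)^j\le|\Delta^j_{b/j}\varphi|\le2^j$, with the difference taken at its left endpoint. Thus $b\le4\lambda^{-1/2}$.

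Remove all points within distance $2/\Lambda$ of $0$, of $\frac14$, or of a steep interval for some $i$ and $j$. The removed set has measure at most $e^{O(m^2)}\Lambda^{-1/2}$. Let $\beta$ be a remaining point. We have $y[\beta][\delta]=y[\beta+(1+\beta)\delta]$ and $(1+\beta)^2<2$. By \eqref{eq:basis}, the left side of \eqref{eq:regular} at $y[\beta]$ is at most $2m^2\lambda\max_i\|AB(y[\beta_i])\|$. Finally, $y[\beta_i]=y[\beta][\delta']$ for some $|\delta'|\le\frac14$. So $y[\beta]$ is regular.
\end{proof}

The third lemma says that most members of a long sequence of matrices are controlled by their successors. Its proof is the determinant argument known in online learning as the elliptical potential lemma \cite{APS}. For $m\times m$ matrices $V_1,\dots,V_l$ and an integer $q\ge1$, put
\[
 G_j=\Lambda^{-2q}\sum_{i=1}^lV_iV_i^\top+\sum_{i>j}V_iV_i^\top\qquad(0\le j\le l).
\]
Call an index $j\ge1$ \emph{$q$-redundant} if $V_jV_j^\top\preceq\Lambda^2G_j$.

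\begin{lemma}[Redundancy]\label{lem:redundant}
At most $qm$ indices fail to be $q$-redundant. If $j$ is $q$-redundant, then
\begin{equation}\label{eq:relation}
 V_j=\sum_{i=1}^lV_iZ_i,\qquad\|Z_i\|_{\mathrm{op}}\le\Lambda^{1-q}\ \ (i\le j),\qquad\|Z_i\|_{\mathrm{op}}\le2\Lambda\ \ (i>j),
\end{equation}
where the matrices $Z_i$ are Borel functions of the sequence. If moreover $l\le\Lambda$, then for every $A$,
\begin{equation}\label{eq:propagate}
 \|AV_j\|\le2\Lambda^2\Bigl(\Lambda^{-q}\max_i\|AV_i\|+\max_{i>j}\|AV_i\|\Bigr),
\end{equation}
an empty maximum being zero.
\end{lemma}

\begin{proof}
All $G_j$ have the same range, and we take determinants on that range. We have $G_{j-1}=G_j+V_jV_j^\top$, so $\det G_{j-1}\ge\det G_j$. If $j$ is not redundant, then $G_j^{-1/2}V_jV_j^\top G_j^{-1/2}$ has an eigenvalue above $\Lambda^2$, and $\det G_{j-1}>(1+\Lambda^2)\det G_j$. On the other hand,
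\[
 \det G_0/\det G_l\le(1+\Lambda^{2q})^m\le(1+\Lambda^2)^{qm}.
\]
This proves the count.

Write $G_j=UU^\top$, where $U$ is the block row with blocks $\Lambda^{-q}V_i$ for $i\le j$ and $(1+\Lambda^{-2q})^{1/2}V_i$ for $i>j$. If $V_jV_j^\top\preceq\Lambda^2UU^\top$, then $Z=U^+V_j$ satisfies $UZ=V_j$ and $\|Z\|_{\mathrm{op}}\le\Lambda$, where $U^+$ is the pseudoinverse. Splitting $Z$ into blocks gives \eqref{eq:relation}, and \eqref{eq:propagate} follows by the triangle inequality.
\end{proof}

\section{Separators for an arbitrary semidefinite cone}\label{sec:main}

The main theorem rests on two restrictions of the Horn form, both read off from \eqref{eq:horn}:
\begin{equation}\label{eq:planes}
\begin{aligned}
 h(1,c,x+p,c,x)&=(1-p)^2+4c(x+p),\\
 h(c,1,x+p,c,x)&=(1+p)^2+4cx .
\end{aligned}
\end{equation}
To see the idea, suppose that $h=\|g\|^2$ with $g$ smooth. When $x$ is large and $cx$ is small, $g$ nearly vanishes at $p=1$ in the first family and at $p=-1$ in the second. At $p=0$ we therefore expect $g\approx-\partial_pg$ in the first family and $g\approx\partial_pg$ in the second. The families meet along $c=1$. Lemma~\ref{lem:redundant} lets us carry the two relations to a common point, where they force $\partial_pg\approx0$. This contradicts the growth of $h$ like $p^2$.

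\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\K\subseteq\COP_5$ have size at most $m$, and let $\kappa\ge2$. Let $D=\diag(d_1,\dots,d_5)$, where the $\log d_i$ are independent and uniform on $[0,\log\kappa]$. Then
\[
 \Pr\Bigl[\,D(H+E)D\in\K\ \text{for some }E\in\Sym^5\text{ with }\|E\|_\infty\le\kappa^{-6}\Bigr]\le\frac{C\,m}{(\log\kappa)^{1/5}} .
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} We may assume $\K\ne\{0\}$. Let $C_1\ge2C_0+2$ be a large absolute constant, fixed at the end, and put
\[
 N=\lfloor(\log\kappa)^{1/5}\rfloor,\qquad\Lambda=e^{C_1mN},\qquad X=\Lambda^{12}.
\]
We may assume $N\ge12C_1m$, since otherwise the claimed bound exceeds one for a suitable $C$. Then $N^2\le\Lambda$ and $10\le X\le\kappa$. The constants hidden in $\lesssim$ below do not depend on $C_1$.

For $\tau>0$, let $\mathcal E_\tau$ be the event that $\pi(P)=D(H+E)D$ for some $P\in\Sym^m_+\cap\Lc$ with $\tr P\le\tau$ and some $E$ with $\|E\|_\infty\le\kappa^{-6}$. These events increase to the event in the theorem, so it suffices to bound $\Pr[\mathcal E_\tau]$ uniformly in $\tau$. Fix $\tau$, and take $B$ from Lemma~\ref{lem:factor} with $\theta=1/(\tau\kappa^2)$. Write $B'(y)$ for the derivative of $B(y[\delta])$ at $\delta=0$.

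Associate with $D$ the point
\[
 y^*=D^{-1}(1,1,X,1,X)^\top ,
\]
and let $\Omega$ be the set of its possible values. In the coordinates $\log_Xy$, the set $\Omega$ is a cube of side $\log\kappa/\log X$, and $y^*$ is uniform in it.

\smallskip
\emph{Good points.} We define five Borel subsets of $\Omega$, none of which depends on $D$. In the logarithmic coordinates consider the steps
\[
\begin{gathered}
 v_1=3N(0,-1,1,-1,1),\qquad v_2=3N(-1,0,1,-1,1),\\
 v_3=(0,1,0,1,0),\qquad v_4=(1,0,0,1,0),\qquad v_5=(0,0,-2,0,-2).
\end{gathered}
\]
Cut each maximal arithmetic progression of step $v_k$ in the cube into consecutive \emph{$k$-blocks} of $l_k$ points, and discard an incomplete last block. Here $l_1=l_2=N^2$ and $l_3=l_4=l_5=N$. Blocks are ordered in the direction of $v_k$. Put $\sigma_1=1$ and $\sigma_2=-1$.
\begin{itemize}
\item For $k=1,2$, list the matrices $B(y)$ at the $\Lambda$-regular points of each $k$-block. Let $\Gc_k$ be the set of regular points that are $12N$-redundant in their list. For $y\in\Gc_k$, write \eqref{eq:relation} as $B(y)=\sum_iB(y^i)Z_i$. Here $y^i$ is the point $i$ steps after $y$, and the sum runs over those $i\in\mathbb Z$ for which $y^i$ is in the list. Define
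\[
 F_k(y)=\sum_{i>0}\frac{B'(y^i)\,Z_i}{(y^i)_5}.
\]
\item For $k=1,2$, list the matrices
\[
 W_k(y)=y_4^{-1/2}\Bigl(\frac{\sigma_kX}{y_5}\bigl(B(y[\sigma_k/X])-B(y)\bigr)-F_k(y)\Bigr)
\]
at the points of $\Gc_k$ in each $(k+2)$-block. Let $\Gc_{k+2}\subseteq\Gc_k$ be the set of $12$-redundant points.
\item List the matrices $F_1(y)+F_2(y)$ at the points of $\Gc_1\cap\Gc_2$ in each $5$-block. Let $\Gc_5$ be the set of $12$-redundant points.
\end{itemize}

By Lemma~\ref{lem:regular}, the points that are not regular have probability at most $e^{C_0m^2-C_1mN/2}\le1/N$. For each $k$, a discarded point leaves the cube within $l_k$ steps. The discarded points therefore have probability at most
\[
 \frac{l_k\|v_k\|_1\log X}{\log\kappa}\le\frac{12N^3\cdot12C_1mN}{N^5}=\frac{144C_1m}{N}.
\]
By Lemma~\ref{lem:redundant}, the listed points that are not redundant make up at most a fraction $12m/N$ of any block. The union of all $k$-blocks consists of $l_k$ disjoint translates of the set of their first points, so these points have probability at most $12m/N$. Altogether,
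\begin{equation}\label{eq:good}
 \Pr[\,y^*\notin\Gc_3\cap\Gc_4\cap\Gc_5\,]\lesssim C_1m/N .
\end{equation}
It remains to show that $\mathcal E_\tau$ cannot occur when $y^*\in\Gc_3\cap\Gc_4\cap\Gc_5$. Suppose that it does, with witness $P$.

\smallskip
\emph{The two planes.} Put $A=P^{1/2}$ and
\[
 g=AB,\qquad g'=AB',\qquad f_k=AF_k/d_5 .
\]
Let $y\in\Omega$, $|\delta|\le\frac12$ and $u=Dy[\delta]$. Then $\sum_iu_i\le3\kappa X$ and $u_4u_5\ge X\kappa^{-2}$. Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:error}
 \bigl|\,\|g(y[\delta])\|^2-h(u)\bigr|\le9X^2\kappa^{-4}+\kappa^{-2}\le10\kappa^{-2}\le u_4u_5 .
\end{equation}
Let $\Pi_1$ be the set of $y\in\Omega$ with $Dy=(1,c,x,c,x)$ for some $c,x>0$, and let $\Pi_2$ be the set of those with $Dy=(c,1,x,c,x)$. We use $(c,x)$ as coordinates on each set. The point $y^*$ lies in both and has $(c,x)=(1,X)$. By \eqref{eq:planes} with $p=x\delta$, and by \eqref{eq:error},
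\begin{equation}\label{eq:upper}
 \|g(y[\delta])\|\le|1-\sigma_kx\delta|+3\sqrt{cx}\qquad(y\in\Pi_k,\ |\delta|\le\tfrac12).
\end{equation}
If $y\in\Pi_k$ is regular, it follows that
\begin{equation}\label{eq:deriv}
 \Bigl\|\frac{d^j}{d\delta^j}g(y[\delta])\Bigr\|\le3\Lambda\,(1+x+\sqrt{cx})\qquad(j=1,2,\ \ |\delta|\le1/\Lambda).
\end{equation}

\smallskip
\emph{Step 1: moving with $cx$ fixed.} Let $k\in\{1,2\}$, and let $y\in\Gc_k\cap\Pi_k$ satisfy $x\ge X^{-2N}$ and $X^{-2N}\le cx\le X^{2N}$. We claim that
\begin{equation}\label{eq:step1}
 \|f_k(y)\|\lesssim\Lambda^3,\qquad\|g(y)+\sigma_kf_k(y)\|\lesssim\Lambda^3\sqrt{cx}.
\end{equation}
The points $y^i$ lie in $\Pi_k$. They have the same product $cx$ as $y$, and their second coordinate is $x_i=xX^{3Ni}$. By construction,
\[
 g(y)=\sum_ig(y^i)Z_i,\qquad f_k(y)=\sum_{i>0}\frac{g'(y^i)}{x_i}Z_i ,
\]
and each sum has at most $N^2\le\Lambda$ terms.

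For $i>0$ we have $x_i\ge X^N\ge\max\{\Lambda,\sqrt{cx},1/\sqrt{cx}\}$. So \eqref{eq:deriv} gives $\|g'(y^i)\|\le9\Lambda x_i$. Since $\|Z_i\|_{\mathrm{op}}\le2\Lambda$, the first estimate follows. Taylor's formula at $\delta=\sigma_k/x_i$, together with \eqref{eq:upper} and \eqref{eq:deriv}, gives
\[
 \Bigl\|g(y^i)+\sigma_k\frac{g'(y^i)}{x_i}\Bigr\|\le3\sqrt{cx}+\frac{9\Lambda}{x_i}\lesssim\Lambda\sqrt{cx}\qquad(i>0).
\]
For $i\le0$ we have $\|g(y^i)\|\le1+3\sqrt{cx}\le4X^N\sqrt{cx}$ and $\|Z_i\|_{\mathrm{op}}\le\Lambda X^{-N}$. Summing over all $i$ proves the second estimate.

\smallskip
\emph{Step 2: moving with $x$ fixed.} We claim that
\begin{equation}\label{eq:step2}
 \|g'(y^*)/X-f_k(y^*)\|\lesssim1/\Lambda\qquad(k=1,2).
\end{equation}
Let $y\in\Gc_k$ lie in the $(k+2)$-block of $y^*$. Then $y\in\Pi_k$, with $x=X$ and $c=X^i$ for some $|i|<N$. Hence \eqref{eq:step1} applies. We have $AW_k(y)=d_4^{1/2}d_5\,c^{-1/2}\psi(y)$, where
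\[
 \psi(y)=\sigma_k\bigl(g(y[\sigma_k/X])-g(y)\bigr)-f_k(y).
\]
By \eqref{eq:upper}, $\|g(y[\sigma_k/X])\|\le3\sqrt{cX}$. The second estimate of \eqref{eq:step1} therefore gives
\[
 c^{-1/2}\|\psi(y)\|\lesssim\Lambda^3X^{1/2}
\]
throughout the list. At the points after $y^*$ we have $c\ge X$. There \eqref{eq:deriv} gives $\|g(y[\sigma_k/X])-g(y)\|\le9\Lambda\sqrt{c/X}$, and the first estimate of \eqref{eq:step1} yields
\[
 c^{-1/2}\|\psi(y)\|\lesssim\Lambda^3X^{-1/2}.
\]
Now apply \eqref{eq:propagate} with $\Lambda^{-q}=1/X$ and cancel the factor $d_4^{1/2}d_5$. We obtain $\|\psi(y^*)\|\lesssim\Lambda^5X^{-1/2}=1/\Lambda$. By Taylor's formula and \eqref{eq:deriv}, $\psi(y^*)$ differs from $g'(y^*)/X-f_k(y^*)$ by at most $9\Lambda/X$ in norm. This proves \eqref{eq:step2}.

\smallskip
\emph{Step 3: moving along the common line.} Let $y\in\Gc_1\cap\Gc_2$ lie in the $5$-block of $y^*$. Then $y\in\Pi_1\cap\Pi_2$, with $c=1$ and $x=X^{1-2i}$ for some $|i|<N$. So \eqref{eq:step1} applies for both values of $k$. Since $f_1+f_2=(g+f_1)-(g-f_2)$, it gives
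\[
 \|f_1(y)+f_2(y)\|\lesssim\Lambda^3\min\{1,\sqrt x\}.
\]
At the points after $y^*$ we have $x\le1/X$. Thus \eqref{eq:propagate} yields
\begin{equation}\label{eq:step3}
 \|f_1(y^*)+f_2(y^*)\|\lesssim\Lambda^5X^{-1/2}=1/\Lambda .
\end{equation}

\smallskip
\emph{The contradiction.} By \eqref{eq:step2} and \eqref{eq:step3}, $\|g'(y^*)\|\lesssim X/\Lambda$. Take $\delta=\Lambda^{-2}$. The second line of \eqref{eq:planes} and \eqref{eq:error} give $\|g(y^*[\delta])\|\ge X\delta$. Taylor's formula, \eqref{eq:upper} and \eqref{eq:deriv} now give
\[
 \frac{X}{\Lambda^2}\le\|g(y^*[\delta])\|\lesssim\sqrt X+\frac{X}{\Lambda}\,\delta+\Lambda X\delta^2\lesssim\frac{X}{\Lambda^3}.
\]
So $\Lambda$ is bounded by an absolute constant. Since $\Lambda\ge e^{C_1}$, this is false once $C_1$ is large enough. The theorem follows from \eqref{eq:good}.
\end{proof}

\begin{remark}[The shifted scalings]
For $0\le\eps\le\kappa^{-6}$, the choices $E=\eps J$ and $E=\eps D^{-1}JD^{-1}$ are admissible. They give $DHD+\eps dd^\top$ and $DHD+\eps J$, the two kinds of separator used in \cite{SZ}. No single copositive matrix can serve against all cones, since the ray through it has size one.
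\end{remark}

\section{The size needed for the Horn orbit}\label{sec:size}

Let $m(\kappa)$ be the least size of a cone inside $\COP_5$ that contains $DHD$ for every $D$ of condition number at most $\kappa$. Theorem~\ref{thm:main} bounds it from below. A sum of rescaled copies of Parrilo's first level bounds it from above.

\begin{theorem}\label{thm:size}
For $\kappa\ge2$ we have $(\log\kappa)^{1/5}\lesssim m(\kappa)\lesssim(\log\kappa)^2$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} For such a cone, the probability in Theorem~\ref{thm:main} equals one.

\emph{Upper bound.} Suppose that $D'=\diag(d')$ satisfies
\begin{equation}\label{eq:box}
 1\le d_1'/d_2'\le2,\qquad1\le d_3'/d_2'\le2,\qquad d_4',\,d_5'\ge2d_2' .
\end{equation}
Then $w_i=1/d_i'$ satisfies $w_{i-1}+w_{i+1}\ge w_i$ for all $i$. So $D'HD'\in\Kc51$, by \eqref{eq:levelone} and \eqref{eq:rescale}. Every $D$ of condition number at most $\kappa$ factors as $D=\Gamma D'$, with $D'$ as in \eqref{eq:box} and
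\[
 \Gamma=\diag\bigl(2^a,1,2^b,\tfrac1{2\kappa},\tfrac1{2\kappa}\bigr),\qquad a,b\in\mathbb Z,\quad|a|,|b|\le\lceil\log_2\kappa\rceil .
\]
The sum of the cones $\Gamma\Kc51\Gamma$ lies in $\COP_5$, contains all the required scalings, and has size $O((\log\kappa)^2)$.
\end{proof}

\begin{remark}[The rate of decay]
For large $\kappa$, a random scaling as in Theorem~\ref{thm:main} satisfies \eqref{eq:box} with probability of order $(\log\kappa)^{-2}$. Hence, already for $\K=\Kc51$, the probability in that theorem decays no faster than a power of $\log\kappa$.
\end{remark}

Since Theorem~\ref{thm:main} allows perturbations, it also bounds the distance from the orbit to the cone.

\begin{corollary}\label{cor:distance}
There is an absolute constant $C'$ with the following property. For every cone $\K\subseteq\COP_5$ of size at most $m$, there is a Horn scaling $M$ with $\|M\|_\infty\le1$ such that $\|M-M'\|_\infty>e^{-C'm^5}$ for all $M'\in\K$.
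\end{corollary}

\begin{proof}
Take $\log\kappa=(2Cm)^5$, with $C\ge1$ as in Theorem~\ref{thm:main}. Choose $D$ with entries in $[1,\kappa]$ outside the event of that theorem, and put $M=\kappa^{-2}DHD$. If $\|M-M'\|_\infty\le\kappa^{-8}$, then $\kappa^2M'=D(H+E)D$ with $\|E\|_\infty\le\kappa^{-6}$. Hence $M'\notin\K$.
\end{proof}

\section{The entry level in Parrilo's hierarchy}\label{sec:entry}

We now compare Theorem~\ref{thm:size} with Parrilo's own cones. By \cite{LV}, $DHD\in\Kc51$ exactly when $w_i\le w_{i-1}+w_{i+1}$ for all $i$. The amount by which these inequalities fail governs the higher levels. Put
\[
 \rho(D)=\max_i\Bigl(\frac{w_i}{w_{i-1}+w_{i+1}}\Bigr)^{1/2},\qquad w_i=1/d_i .
\]

\begin{theorem}\label{thm:entry}
For every positive diagonal $D$, of condition number $\kappa$,
\[
 \rho(D)\le\iota(D)\le\bigl\lceil\rho(D)\log(8\kappa)\bigr\rceil .
\]
\end{theorem}

The lower bound comes from two extremal problems in one variable.

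\begin{lemma}[Initial speed]\label{lem:speed}
Let $r\ge1$ and $b>0$, and let $\gamma$ be a vector of real polynomials in $t$.
\begin{enumerate}
\item If $\|\gamma(t)\|^2=(1+b^2t^2)^r$, then $\|\gamma'(0)\|\le rb$.
\item If $\|\gamma(t)\|^2=(1+4t^2)(1+b^2t^2)^r$, then $\|\gamma'(0)\|\ge2-rb$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For a unit vector $e$, the function $\alpha\mapsto\cos^r\!\alpha\,\inner{e}{\gamma(b^{-1}\tan\alpha)}$ is a trigonometric polynomial of degree at most $r$, bounded by one in absolute value. By Bernstein's inequality \cite{BE}, its derivative is bounded by $r$. The derivative at zero is $\inner e{\gamma'(0)}/b$.

(2) Assume $rb<2$. Put
\[
 \Phi(t)=(1+2\mathrm it)(1-\mathrm ibt)^r,\qquad G(t)=\tfrac12\inner{\gamma(0)}{\gamma(t)+\gamma(-t)} .
\]
Then $|G|\le|\Phi|$ on $\R$. Both $G$ and $\operatorname{Re}\Phi$ are even, have degree at most $r+1$, and equal one at zero. Hence $G-\operatorname{Re}\Phi=t^2\Theta(t^2)$ with $\deg\Theta\le k-1$, where $k=\lfloor(r+1)/2\rfloor$. Comparing the coefficients of $t^2$ in $\|\gamma\|^2=|\Phi|^2$ gives
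\[
 2\,\Theta(0)=(2-rb)^2-\|\gamma'(0)\|^2 .
\]

Suppose that $\Theta(0)>0$. The argument $\arctan2t-r\arctan bt$ of $\Phi$ is positive for small $t>0$ and tends to $-(r-1)\pi/2$. So it takes the values $-j\pi$, $0\le j\le k-1$, at points $0<t_0<\dots<t_{k-1}\le\infty$. The value $t_{k-1}=\infty$ is needed only when $r$ is odd, and then $\deg\Phi=2k$. At these points $|G|\le|\Phi|$ gives $(-1)^j\Theta(t_j^2)\le0$, where $\Theta(\infty)$ means the coefficient of degree $k-1$.

Thus $(1-z)^{k-1}\Theta(z/(1-z))$ is a polynomial of degree at most $k-1$ that weakly alternates in sign at $k+1$ points of $[0,1]$ and is positive at the first of them. Its divided difference of order $k$ at these points is then nonzero, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
\emph{Lower bound.} Let $\ell_w^{\,r}h=\|g(x)\|^2$ for a vector $g$ of real forms. By symmetry and homogeneity it suffices to assume $w_1=1$ and to prove $rb\ge1$, where $b^2=w_2+w_5$.

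On $x_3=x_5=0$ we have $h=(x_1^2+x_2^2-x_4^2)^2$. Each component of $g$ vanishes on the real points of this irreducible indefinite quadric, so its restriction is divisible by $x_1^2+x_2^2-x_4^2$. Hence
\begin{equation}\label{eq:axis}
 g(1,t,0,0,0)=(1+t^2)\gamma(t),\qquad\|\gamma(t)\|^2=(1+w_2t^2)^r ,
\end{equation}
for a vector $\gamma$ of polynomials. Write $g_2$ and $g_5$ for the partial derivatives of $g$ in $x_2$ and $x_5$ at $(1,0,0,0,0)$. Lemma~\ref{lem:speed}(1) gives $\|g_2\|^2\le r^2w_2$. The same argument on $x_2=x_4=0$ gives $\|g_5\|^2\le r^2w_5$. For one choice of sign, therefore, $\|g_2\pm g_5\|\le rb$.

On the other hand, $\|g(1,t,0,0,\pm t)\|^2=(1+4t^2)(1+b^2t^2)^r$. Lemma~\ref{lem:speed}(2) gives $\|g_2\pm g_5\|\ge2-rb$ for both signs. Hence $rb\ge1$.

\smallskip
\emph{Upper bound.} Write $\rho=\rho(D)$. If $\rho\le1$, then $\iota(D)=1$ by \eqref{eq:levelone}. Otherwise put
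\[
 v_i=\tfrac12\bigl(\min\{w_i,w_{i-1}\}+\min\{w_i,w_{i+1}\}\bigr),\qquad a=\frac1{2\rho^2},\qquad\eta=\frac1\kappa .
\]
Then $aw_i\le v_i\le w_i$ and $v_{i-1}+v_{i+1}-v_i\ge\min_jw_j\ge\eta w_i$. By \eqref{eq:levelone}, both $\ell_vh$ and $(\ell_v+\eta\ell_w)h$ are sums of squares.

Let $r=\lceil\rho\log(8\kappa)\rceil$ and $[z_0,z_1]=[a+\eta/2,\,1+\eta/2]$. Let $T$ be the Chebyshev polynomial of degree $r$ for this interval, normalized by $T(0)=1$. Since $z_0/z_1\ge a$, on the interval we have
\[
 |T|\le2\Bigl(\frac{1-\sqrt a}{1+\sqrt a}\Bigr)^r\le2e^{-2r\sqrt a}\le\frac\eta4 .
\]
The polynomial $S(z)=(1-T(z))/z$ is at least $\frac12$ there. To keep the degree down, we use the degree-$(r-1)$ analogue $T_0$ of $T$ in the error term, together with $S_0=(1-T_0)/z$. The same two bounds hold for $T_0$ and $S_0$ when $r\ge4$, because then $2(r-1)\sqrt a=\sqrt2\,(r-1)/\rho\ge r/\rho$. And $r\ge4$ does hold unless $\rho\log(8\kappa)\le3$. In that remaining case $\kappa\ge2\rho^2>2$ gives $r=3$, and we treat it at the end.

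So let $r\ge4$. The polynomials $S_\pm=S_0/2\pm T_0/\eta$ have degree at most $r-1$, are nonnegative on $[z_0,z_1]$, and satisfy
\begin{equation}\label{eq:partition}
 1=(z+\eta/2)\,S_+(z)+(z-\eta/2)\,S_-(z).
\end{equation}
By the Markov--Luk\'acs theorem \cite{Szego}, each of $S_\pm$ is a combination of $1$, $z-z_0$, $z_1-z$ and $(z-z_0)(z_1-z)$ with sums of squares as coefficients, every term having degree at most $r-1$. Substitute $z=\ell_v/\ell_w+\eta/2$. The forms $\ell_w$, $\ell_w(z-z_0)=\ell_v-a\ell_w$ and $\ell_w(z_1-z)=\ell_w-\ell_v$ have nonnegative coefficients. Hence $\ell_w^{\,r-1}S_\pm(z)$ are sums of squares, and so is
\[
 \ell_w^{\,r}h=(\ell_v+\eta\ell_w)h\cdot\ell_w^{\,r-1}S_+(z)+\ell_vh\cdot\ell_w^{\,r-1}S_-(z).
\]

Finally let $r=3$. Then $2<\kappa<e^3/8<3$ and $a\ge1/\kappa>\frac13$. So $\eta>\frac13$ and $(z_1+z_0)/(z_1-z_0)=(1+a+\eta)/(1-a)>\frac52$. Writing $\zeta$ for this ratio, we have $|T_0|\le1/(2\zeta^2-1)<\frac2{23}$ on the interval. Since $z_1<\frac54$, this gives $S_0>\frac{21}{23}\cdot\frac45>\frac{12}{23}>2|T_0|/\eta$. Thus $S_\pm\ge0$ on $[z_0,z_1]$ again, and the argument from \eqref{eq:partition} applies unchanged.
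\end{proof}

\begin{remark}[The inequalities are not sufficient in general]\label{rem:notsufficient}
Let $w=(1,\frac14,\frac14,\frac1{100},\frac1{100})$, so that $\rho<2$. Suppose that $\ell_w^2h=\|g\|^2$. Let $G(a,b)$, with $a=x_2^2$ and $b=x_5^2$, be the part of $\inner{g(1,0,0,0,0)}{g(1,x_2,0,0,x_5)}$ that is even in both variables. It has degree at most two, and
\[
 |G(a,b)|\le(1+w_2a+w_5b)\bigl(1+2a+2b+(a-b)^2\bigr)^{1/2}\qquad(a,b\ge0).
\]
By \eqref{eq:axis} and its analogue for $x_5$, we have $G(a,0)=(1+a)(1+\lambda a)$ and $G(0,b)=(1+b)(1+\mu b)$ with $|\mu|\le w_5$. The growth along $a=b$ forces the coefficient of $ab$ to be $-\lambda-\mu$. Hence $G(1,2)=4+4\mu\ge3.96$, which exceeds the bound $1.27\sqrt8$. So $\iota(D)\ge3$.
\end{remark}

\section{An exact entry level}\label{sec:exact}

On the first of the two scaling paths computed in \cite{SZ}, the lower bound of Theorem~\ref{thm:entry} is attained. Two fixed identities provide the certificates at all levels.

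\begin{theorem}\label{thm:exact}
Let $t>0$, $r\ge1$ and $D=\diag(t,1,1,1,1)$. Then $DHD\in\Kc5r$ if and only if $2r^2t\ge1$. Thus $\iota(D)=\lceil(2t)^{-1/2}\rceil$.
\end{theorem}

\begin{proof}
Necessity is contained in Theorem~\ref{thm:entry}. For sufficiency put $s=u_2+u_3+u_4+u_5$ and $\nu=4u_2u_5$. For indeterminates $\alpha,\beta$ define the sums of squares
\begin{align*}
 \Sigma_1(\alpha,\beta)&=(\alpha L_1+\nu\beta)^2+4u_2u_3(\alpha+2u_5\beta)^2+4u_4u_5(\alpha+2u_2\beta)^2\\
 &\qquad+\nu\beta^2\bigl((u_2+u_3-u_4-u_5)^2+4u_3u_4\bigr),\\
 \Sigma_2(\alpha,\beta)&=u_2(\alpha L_2+2u_5\beta)^2+u_5(\alpha L_5+2u_2\beta)^2+\nu(u_3+u_4)\beta^2\\
 &\qquad+\alpha^2\bigl(u_3L_3^2+u_4L_4^2+4u_3u_4(u_2+u_5)\bigr).
\end{align*}
They satisfy
\begin{equation}\label{eq:two}
\begin{aligned}
 \Sigma_1(\alpha,\beta)&=\alpha^2h+\nu\bigl((\alpha+s\beta)^2+2u_1\alpha\beta\bigr),\\
 \Sigma_2(\alpha,\beta)&=\alpha^2s\,h+\nu\bigl(s\beta^2+2u_1\alpha\beta-2u_1\alpha^2\bigr).
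\end{aligned}
\end{equation}
Indeed, the coefficients of $\alpha^2$ agree by \eqref{eq:horn} and by \eqref{eq:levelone} with $w=(0,1,1,1,1)$. Those of $\alpha\beta$ agree because $L_1+2u_3+2u_4=u_1+s$ and $L_2+L_5=2u_1$. Those of $\beta^2$ are $\nu s^2$ and $\nu s$, respectively.

Define $P,Q\in\R[x_1,s]$ by
\[
 \bigl(t^{-1/2}x_1+\mathrm i\sqrt s\,\bigr)^r=P+\mathrm i\sqrt s\,Q .
\]
Then $P^2+sQ^2=\ell_w^{\,r}$. Put $\mu=1/(r\sqrt t)$. The terms free of $s$ in $P$ and in $\mu x_1Q$ coincide, so $R=(\mu x_1Q-P)/s$ is a polynomial. Substituting $P+sR=\mu x_1Q$ into \eqref{eq:two} gives
\[
 \ell_w^{\,r}h=\Sigma_1(P,R)+\Sigma_2(Q,-\mu x_1R)+(2-\mu^2)\,\nu u_1\,(Q^2+sR^2).
\]
This is a sum of squares when $\mu^2\le2$, that is, when $2r^2t\ge1$.
\end{proof}

\begin{remark}[Comparison with the computed thresholds]
The critical values $t=\frac12,\frac18,\frac1{18}$ agree with the pattern of zero and positive thresholds reported for this path in \cite{SZ}. The theorem also shows that $\iota$ takes every positive integer value, as asked there. To contain all scalings of condition number at most $\kappa$, Parrilo's hierarchy needs level at least $\sqrt{\kappa/2}$, whereas Theorem~\ref{thm:size} achieves this with size $O((\log\kappa)^2)$.
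\end{remark}

\section{A consequence for entanglement tests}\label{sec:quantum}

Let $A\in\Sym^5$ have nonnegative entries summing to one. It defines a Dicke-diagonal state $\varrho(A)$ on $\mathbb C^5\otimes\mathbb C^5$, with weight $A_{ii}$ on $|ii\rangle$ and weight $2A_{ij}$ on $(|ij\rangle+|ji\rangle)/\sqrt2$ for $i<j$. This state is separable exactly when $A$ lies in the completely positive cone $\CP_5=\COP_5^*$ \cite{Tura}. The duals of Parrilo's cones give one family of separability tests \cite{GNP,BL}. The following bound holds for any semidefinite test.

\begin{corollary}
There is an absolute constant $C''$ with the following property. Every cone $\mathcal C\supseteq\CP_5$ of size at most $m$ contains a matrix $A$ as above such that $\varrho(A)$ is at distance at least $e^{-C''m^5}$, in trace norm, from every separable Dicke-diagonal state.
\end{corollary}

\begin{proof}
Replace $\mathcal C$ by its intersection with the entrywise nonnegative matrices. This raises the size by at most $15$. Write $\mathcal C=\pi(\Sym^k_+\cap\Lc)$ with $k\le m+15$. By \eqref{eq:dual}, $M\in\mathcal C^*$ exactly when $Q-\pi^*(M)\in\Lc^\perp$ for some $Q\in\Sym^k_+$. Since $\pi(\Lc)=\Sym^5$, this relation determines $M$ as a linear function of $Q$. So $\mathcal C^*\subseteq\COP_5$ has size at most $k$.

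By Corollary~\ref{cor:distance}, there is a copositive $M$ with $\|M\|_\infty\le1$ and $M+\eps J\notin\mathcal C^*$, where $\eps=e^{-C'k^5}$. Hence some $A\in\mathcal C$ with entry sum one satisfies $\inner MA<-\eps$. For every $A'\in\CP_5$ we have $\inner M{A'}\ge0$, and therefore $\sum_{i,j}|A_{ij}-A'_{ij}|>\eps$. When $A'$ has entry sum one, this sum is the trace norm of $\varrho(A)-\varrho(A')$.
\end{proof}

\section{Conclusions}

The scalings that separate the levels of Parrilo's hierarchy also separate $\COP_5$ from every other semidefinite inner approximation. A cone of fixed size certifies a vanishing fraction of them on the logarithmic scale. The size needed to certify all of them up to condition number $\kappa$ lies between two powers of $\log\kappa$, while Parrilo's hierarchy needs a level that is a power of $\kappa$.

Two questions are left open. The first is the correct exponent in Theorem~\ref{thm:size}, where our bounds $\frac15$ and $2$ do not meet. The second is an exact membership criterion for arbitrary scalings at levels $r\ge2$. Our inequalities are exact on the path of Theorem~\ref{thm:exact}, but Remark~\ref{rem:notsufficient} shows that further conditions appear already at level two.

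\end{document}
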